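\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textit{Proof:}\ }
\newcommand{\qed}{\hfill$\square$}

\begin{document}
\title{Loop Flows Determine the Minimax Regret of Online Distributed Optimal Power Flow under Line Congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online distributed DC optimal power flow (DC-OPF) problem with line limits. Costs are revealed only after each dispatch, and each of the $N$ buses talks to its neighbours once per round. Performance is measured by static regret and by the accumulated distance of the dispatch from the set of deliverable injections. For every topology of bounded degree and every horizon $T$, we determine the minimax value of the sum of these metrics up to a factor $O(\log N)$. It is governed by the blocks, or biconnected components, of the network: a bus at distance $d\ge1$ from the centre of its block contributes $\min\{T,\sqrt{dT}\}$. On every radial network the value is $\Theta(N\sqrt T)$, as for a centralized operator, whatever the diameter. Closing a path into a ring raises it to $\Theta(N^{3/2}\sqrt T)$ for $T\ge N$, even with identical lines. Our algorithm needs neither Slater's condition nor a bound on the multipliers. Our lower bound holds for all distributed algorithms. It rests on showing that, in any biconnected network, Kirchhoff's voltage law can lock together the aggregate decisions of two distant groups of buses, although the groups can exchange almost no power.
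\end{abstract}

\section{Introduction}
Renewable generation and volatile prices make the cost of supplying power hard to predict, while the number of devices taking part in dispatch keeps growing. Online convex optimization \cite{zink} addresses the first difficulty by guaranteeing small regret against the best fixed decision in hindsight. Distributed algorithms are meant to address the second, in the hope that the performance of a bus will not deteriorate as the network around it grows.

Chatterjee and Kalaimani \cite{ck} combined the two for DC-OPF. They bound regret and constraint violation by $O(\sqrt T)$, assuming that the angles and multipliers produced by their algorithm stay bounded. Their model has no line limits, and they name congestion as a direction for future work. Their violation adds signed residuals over all buses and rounds, so the line flows cancel out of it. Also, although scalability is their motivation, the coefficient of $\sqrt T$ in their regret bound is at least quadratic in $N$.

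This leaves a basic question: \emph{on which congested networks does distributed learning scale, and how well can any algorithm do?} One might expect an answer in terms of the diameter or the spectral gap. We show that neither determines it. Two areas that meet at a single bus interact through one bounded transfer, so it costs little if they briefly disagree. Inside a meshed area, the voltage law ties many flows together in one equation, and the cost of disagreement can be proportional to the number of buses. Table~\ref{tab} lists some consequences. The path has the largest diameter of all networks, yet it is among the easiest.

\begin{table}[h]
\centering
\caption{Minimax regret plus violation for bounded degree and $T\ge N$}
\label{tab}
\begin{tabular}{l|l}
\hline
Topology & Rate\\ \hline
Any tree, including the path & $\Theta(N\sqrt T)$\\
Any network whose blocks have diameter at most $D$ & $O(N\sqrt{DT})$\\
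Square mesh & $\Theta(N^{5/4}\sqrt T)$\\
Ring & $\Theta(N^{3/2}\sqrt T)$\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}
Distributed methods for offline DC-OPF with line limits include \cite{mkh}. For general distributed online problems with coupled constraints, Yi et al.\ \cite{yi} obtain sublinear regret and violation, and Pan et al.\ \cite{pan} obtain $O(\sqrt T)$ for both. These online methods rely on network-wide consensus. Nearly matching network-dependent bounds are known when all agents must learn one common decision \cite{wan}, and there the spectral gap is the relevant parameter. Lin et al.\ \cite{lin} study locality for networked online problems with smooth interaction costs, in terms of the competitive ratio.

In the centralized setting, Sinha and Vaze \cite{sv} obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ cumulative violation without Slater's condition. We use their exponential Lyapunov function, with a separate copy at every bus and every block. Holding random costs fixed for the length of a delay is a standard lower bound device \cite{wo,hhe,wan}. The difficulty here is to show that the physical constraints force many distant agents to agree at all.

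Guo et al.\ \cite{guo} showed that the outage of a non-bridge line affects only its own block, and that for almost all susceptances it affects every line of that block. This criterion does not say that the effect is large. Ravi \cite{ravi} bounds from below the number of hops a message-passing model needs to compute line flows. We need an interaction whose strength is proportional to the number of buses involved. We construct it from a complex version of the fixed-energy harmonic functions of Abrams and Kenyon \cite{ak}; see also Varchenko \cite{var}. We know of no earlier matching bounds for online distributed OPF with line limits.

\subsection{Contributions and Outline}
We introduce an explicit quantity $\Phi_T(\G)$, defined in \eqref{phi} from the blocks of the network $\G$, and prove the following for networks of bounded degree.
\begin{enumerate}
\item A distributed algorithm has regret plus violation $O(\Phi_T)$, and violation alone $O(\Phi_T\log T)$. No cancellation between buses or rounds is allowed in the violation (Theorem~\ref{upper}).
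\item On \emph{every} topology there are line parameters for which every distributed algorithm has regret plus violation $\Omega(\Phi_T/\log N)$ (Theorem~\ref{lower}).
\item On rings and square meshes the bounds match up to constants, even with identical lines. The same instances bound from below the number of iterations of every offline distributed OPF solver (Theorem~\ref{ident} and Corollary~\ref{offline}).
\end{enumerate}
Section~\ref{prelim} fixes notation and Section~\ref{form} states the problem. The algorithm is given in Section~\ref{algsec} and the main results in Section~\ref{analysis}. Section~\ref{examples} treats rings and meshes, and Section~\ref{concl} concludes. The lemmas are proved in the Appendix.

\section{Preliminaries}\label{prelim}
\subsection{Notations}
We write $[T]=\{1,\dots,T\}$, $\mathbf 1_A$ for the indicator vector of a set $A$, and $\mathbb P_I$ for projection onto an interval $I$. A vector indexed by a subset of the buses is extended by zero when needed. For a fixed horizon $T\ge1$ and a real $d\ge0$, put
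\[
\tau(d)=\min\{T,\max\{1,d\}\},\qquad \omega(d)=\sqrt{T\,\tau(d)}.
\]
The function $\omega$ is nondecreasing, and $\omega(\kappa d)\le\sqrt\kappa\,\omega(d)$ for $\kappa\ge1$.

\subsection{Convex Analysis}
The $\ell_1$ distance to a nonempty closed convex set is convex and $1$-Lipschitz for $\|\cdot\|_1$. Hence all entries of its subgradients lie in $[-1,1]$.

\subsection{Graph Theory}
Let $\G=(\mathcal V,\mathcal E)$ be a connected simple graph with $N\ge2$ vertices, maximum degree $\Delta$ and hop distance $d$. For vertex sets, $d(A,A')$ is the least distance between their elements. Each edge $e=(i,j)$ has an arbitrary orientation, with tail $i$. We put $(\nabla\theta)_e=\theta_i-\theta_j$. Then $\nabla^\top y$ is the vector of net outflows of an edge flow $y$.

A graph is \emph{biconnected} if it has at least three vertices and remains connected after the removal of any one. A \emph{block} of $\G$ is a bridge or a maximal biconnected subgraph. We use the same letter $C$ for a block and its vertex set. The blocks partition the edges, and every cycle lies in one block. The blocks can be ordered so that each one after the first meets the union of its predecessors in exactly one vertex. Define
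\begin{equation}\label{phi}
\Phi_T(\G)=\sum_{\text{blocks }C}\Phi_C,\qquad
\Phi_C=\min_{o\in C}\ \sum_{i\in C}\omega\big(d(i,o)\big),
\end{equation}
and let $o_C$ be a minimizer, called the \emph{centre} of $C$. Since $N\le\sum_C|C|\le2N$, we have $N\sqrt T\le\Phi_T(\G)\le2N\omega(D)$, where $D$ is the largest diameter of a block.

\section{Problem Formulation}\label{form}
\subsection{Power Networks with Line Limits}
The vertices of $\G$ are buses and its edges are lines. Line $e$ has susceptance $B_e>0$ and rating $F_e>0$. In the DC model, the set of \emph{deliverable} injections is
\[
K=\big\{\nabla^\top y:\ y_e=B_e(\nabla\theta)_e\text{ for some }\theta\in\R^{\mathcal V},\ \ |y_e|\le F_e\ \ \forall e\big\}.
\]
It is compact, convex and symmetric about $0$. Stability limits on angle differences have the same form as the ratings. For a connected subgraph $C$, the set $K_C\subset\R^C$ is defined in the same way from the lines of $C$. Let $v$ and $v_C$ be the $\ell_1$ distances to $K$ and $K_C$.

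\subsection{Generation and Load Model}
Bus $i$ chooses its net injection $p_i$, generation minus load, from a compact interval $P_i$. In round $t$ it pays $f_{i,t}(p_i)$. We write $P=\prod_iP_i$ and $f_t(p)=\sum_if_{i,t}(p_i)$. The \emph{network data} are the $B_e$, $F_e$ and $P_i$.

\subsection{Constrained Online Learning over Networks}
In round $t$, every bus $i$ chooses $p_{i,t}\in P_i$, observes $f_{i,t}$, and then exchanges a message with each neighbour. Accordingly, an algorithm is \emph{distributed} if $p_{j,t}$ depends only on $\G$, $T$, the network data, a shared random seed, and the costs
\begin{equation}\label{causal}
f_{i,t'}\quad\text{with}\quad t'\le t-\max\{1,d(i,j)\}.
\end{equation}
Computation and message size are unrestricted. The static regret and the violation are
\[
R(T)=\sum_{t=1}^Tf_t(p_t)-\min_{u\in K\cap P}\sum_{t=1}^Tf_t(u),\qquad V(T)=\sum_{t=1}^Tv(p_t).
\]

\begin{remark}
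The number $v(p)$ is the least amount of emergency power, such as reserve or shed load, that makes $p$ deliverable. The entries of any $q\in K$ sum to zero, so $V(T)\ge|\sum_t\sum_ip_{i,t}|$, which is the violation used in \cite{ck}. If a slack bus absorbs the mismatch instead, no line is overloaded by more than $v(p)$, because a unit transfer changes each line flow by at most one.
\end{remark}

\section{Online Distributed Algorithm}\label{algsec}
Besides $p_i$, bus $i$ keeps a variable $x_{iC}$ for each block $C\ni i$. This is the power that it plans to inject into the lines of $C$. Each variable $z_k$, of either kind, has an interval $I_k$ and a delay $d_k$:
\[
p_i:\ \ I_k=P_i,\ \ d_k=0;\qquad\quad
x_{iC}:\ \ I_k=[-F_{iC},F_{iC}],\ \ d_k=d_{iC}:=d(i,o_C).
\]
Here $F_{iC}$ is the total rating of the lines of $C$ at $i$. Let $\ell_k$ be the length of $I_k$, and put $\omega_k=\omega(d_k)$ and $\eta_k=\ell_k/\omega_k$.

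There is one constraint $p_i=\sum_{C\ni i}x_{iC}$ for each bus, and one constraint $(x_{iC})_{i\in C}\in K_C$ for each block. We index both kinds by $\alpha$, and write $k\in\alpha$ if $z_k$ occurs in constraint $\alpha$. Each variable occurs in at most two constraints. Put
\[
H_\alpha=8\sum_{k\in\alpha}\ell_k\omega_k,\qquad W=\sum_k\ell_k\omega_k.
\]
In Algorithm~\ref{alg}, each constraint has a penalty weight $M_\alpha$ that grows exponentially with its own accumulated residual, measured in units of $H_\alpha$.

\begin{algorithm}[h]
\caption{Online dispatch with bus and block prices}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} any $p_{i,1}\in P_i$; $x_{iC,t}=0$ for $t\le1$; $\lambda_{iC,t}=0$ for $t\le0$; $M_{\alpha,0}=\Gamma_{k,0}=1$.
\For{$t=1,\dots,T$}
\State Each bus $i$ dispatches $p_{i,t}$ and observes a subgradient $f'_{i,t}(p_{i,t})$.
\State \textbf{Bus price:} with $r_{i,t}=p_{i,t}-\sum_{C\ni i}x_{iC,t}$, bus $i$ sets
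\[
h_{i,t}=|r_{i,t}|,\qquad M_{i,t}=M_{i,t-1}e^{h_{i,t}/H_i},\qquad \lambda_{i,t}=M_{i,t}\operatorname{sign}(r_{i,t}).
\]
\State \textbf{Block prices:} with $\hat x_{C,t}=(x_{iC,t-d_{iC}})_{i\in C}$, the centre $o_C$ sets
\[
h_{C,t}=v_C(\hat x_{C,t}),\qquad M_{C,t}=M_{C,t-1}e^{h_{C,t}/H_C},\qquad (\lambda_{iC,t})_{i\in C}\in M_{C,t}\,\partial v_C(\hat x_{C,t}).
\]
\State \textbf{Primal update:} with $g_{k,t}=f'_{i,t}(p_{i,t})+\lambda_{i,t}$ for $p_i$, and $g_{k,t}=\lambda_{iC,t-d_{iC}}-\lambda_{i,t}$ for $x_{iC}$,
\[
\Gamma_{k,t}=\max\{\Gamma_{k,t-1},|g_{k,t}|\},\qquad z_{k,t+1}=\mathbb P_{I_k}\big[z_{k,t}-\eta_kg_{k,t}/\Gamma_{k,t}\big].
\]
\State Relay the values $x_{iC}$ one hop towards $o_C$, and the values $\lambda_{iC}$ one hop towards $i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Every value is used only after it has had time to arrive along a shortest path, so the algorithm is distributed. No message leaves its block. On a radial network every block is a single line, and the algorithm uses $O(1)$ scalar operations and messages per line and round. The centre of a meshed block solves one linear program of the size of that block per round, and a line of that block relays $O(|C|)$ scalars.
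\end{remark}

\section{Regret Analysis}\label{analysis}
\subsection{Assumptions}
\begin{assumption}\label{a1}
Each $f_{i,t}$ is convex and $1$-Lipschitz on $P_i$, and the subgradients used lie in $[-1,1]$.
\end{assumption}
\begin{assumption}\label{a2}
The network data, including the loads, do not change with time, and $K\cap P\ne\emptyset$.
\end{assumption}
\begin{assumption}\label{a3}
$P_i\subseteq[-1,1]$ for every bus and $F_e\le1$ for every line.
\end{assumption}
The constants in Assumptions~\ref{a1} and~\ref{a3} fix the units of price and power. Thus a network grows by adding buses and lines of bounded size. The minimax value of a topology is
\[
\mathcal M_T(\G)=\sup_{\text{network data}}\ \ \inf_{\text{distributed algorithms}}\ \ \sup_{\text{cost sequences}}\ \mathbb E\big[R(T)+V(T)\big],
\]
where the data and costs satisfy Assumptions~\ref{a1}--\ref{a3}.

\subsection{General Relations}
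The first two lemmas are the ingredients of the upper bound.

\begin{lemma}\label{decomp}
$K=\sum_CK_C$, where the sum is over the blocks. Consequently, for all $p$ and $x$,
\[
v(p)\le\sum_i\Big|p_i-\sum_{C\ni i}x_{iC}\Big|+\sum_Cv_C\big((x_{iC})_{i\in C}\big).
\]
\end{lemma}

\begin{lemma}\label{ogd}
In Algorithm~\ref{alg}, $|z_{k,t+1}-z_{k,t}|\le\eta_k$, and $\sum_{t=1}^Tg_{k,t}(z_{k,t}-u)\le\Gamma_{k,T}\ell_k\omega_k$ for every $u\in I_k$.
\end{lemma}

The lower bound takes four steps. First, if the network forces two distant groups of buses to agree on an aggregate, then learning that aggregate is slow.

\begin{lemma}\label{adv}
Let $P=[-1,1]^N$, $\pi\in[-1,1]^N$, $q^\circ\in\R^N$ and $\varepsilon\ge0$. Let $U_1,\dots,U_J$ be disjoint sets of buses, with nonempty subsets $A_j,A_j'\subseteq U_j$. Let $a_j,a'_j\in[-1,1]^N$ and $u_j\in\R^N$ be supported in $A_j$, $A'_j$ and $U_j$, respectively. Suppose that
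\begin{enumerate}
\item[(i)] $q^\circ+\sum_j\pm u_j\in K\cap P$ for all choices of signs, and $\ip{\pi}{u_j}=0$ for all $j$;
\item[(ii)] $\sum_j|\ip{a_j-a'_j}{q-q^\circ}|\le\ip{\pi}{q-q^\circ}+\varepsilon$ for all $q\in K$.
\end{enumerate}
Then for every distributed algorithm there are linear costs satisfying Assumption~\ref{a1} such that
\[
\mathbb E[R(T)+V(T)]\ge\frac16\sum_j\ip{a_j}{u_j}\,\omega\big(d(A_j,A'_j)\big)-\varepsilon T.
\]
\end{lemma}

Second, in a biconnected graph the products of voltage drop and current can be prescribed almost arbitrarily, provided that complex values are allowed. This follows from the construction in \cite{ak}, and we include a proof.

\begin{lemma}\label{phasor}
Let $C$ be a biconnected graph with edge set $E$, let $w\in\R^E$ satisfy $\sum_ew_e=0$, and let $\delta>0$. There are $\varphi\in\mathbb C^C$ and $\nu\in\mathbb C^E$ with $\nabla^\top\nu=0$ such that, for every $e$, the product $w'_e=\nu_e(\nabla\varphi)_e$ is nonzero and $|w'_e-w_e|<\delta$.
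\end{lemma}

Third, these complex solutions yield real DC networks in which two prescribed groups must agree. Part (a) is the main step of the lower bound.

\begin{lemma}\label{couple}
\begin{enumerate}
\item[(a)] Let $C$ be a block, and let $A,A'\subseteq C$ satisfy $|A|,|A'|\ge m\ge1$ and $d(A,A')\ge3$. For every $\varepsilon>0$ there are positive susceptances and ratings in $(0,1]$ on $C$, vectors $a,a'\in[-1,1]^C$ supported in $A,A'$, and $u\in K_C\cap[-1,1]^C$, such that
\[
\ip au\ge\frac m{10\Delta}\qquad\text{and}\qquad|\ip{a-a'}q|\le\varepsilon\quad\forall q\in K_C.
\]
\item[(b)] Let $C$ be any connected subgraph with at least two buses, with $B_e=F_e=1$. There is $u\in K_C\cap[-1,1]^C$ with $\|u\|_1\ge|C|/\Delta$.
\end{enumerate}
\end{lemma}

Fourth, every block contains two groups that are large enough and far enough apart.

\begin{lemma}\label{sep}
For a block $C$, let $S_C$ be the maximum of $\min\{|A|,|A'|\}\,\omega(d(A,A'))$ over nonempty $A,A'\subseteq C$. Then $\Phi_C\le21\,S_C\log_2|C|$.
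\end{lemma}

\subsection{Main Results}
\begin{theorem}\label{upper}
Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg} satisfies, for every cost sequence,
\[
R(T)\le8W,\qquad R(T)+V(T)\le17W,\qquad V(T)\le17W\ln(3+\sqrt T).
\]
Under Assumption~\ref{a3}, $W\le4\Delta\Phi_T(\G)$, and $W\le6N\sqrt T$ if $\G$ is a tree.
\end{theorem}

\pf Let $u\in K\cap P$ be optimal in hindsight. By Lemma~\ref{decomp}, $u_i=\sum_{C\ni i}u_{iC}$ with $(u_{iC})_{i\in C}\in K_C$. In particular $|u_{iC}|\le F_{iC}$. Every residual vanishes at this point, so convexity gives
\begin{align}
R(T)+\sum_{\alpha,t}M_{\alpha,t}h_{\alpha,t}
&\le\sum_i\sum_t\big(f'_{i,t}(p_{i,t})+\lambda_{i,t}\big)(p_{i,t}-u_i)\nonumber\\
&\quad+\sum_C\sum_{i\in C}\sum_t\Big[\lambda_{iC,t}(x_{iC,t-d_{iC}}-u_{iC})-\lambda_{i,t}(x_{iC,t}-u_{iC})\Big].\label{conv}
\end{align}
We bound the sum over $t$ separately for each variable. The weights $M_{\alpha,t}$ are nondecreasing in $t$ and at least $1$. For $z_k=p_i$ we thus have $\Gamma_{k,T}\le2M_{i,T}$, and Lemma~\ref{ogd} bounds the sum by $2M_{i,T}\ell_k\omega_k$.

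For $z_k=x_{iC}$, write $d=d_{iC}$, $\tau=\tau(d)$ and $\Gamma=M_{i,T}+M_{C,T}\ge\Gamma_{k,T}$. With $t$ ranging over $[T]$, the sum equals
\[
\sum_tg_{k,t}(z_{k,t}-u_{iC})+\sum_{t\le T-d}\lambda_{iC,t}(z_{k,t-d}-z_{k,t+d})+\sum_{t>T-d}\lambda_{iC,t}(z_{k,t-d}-u_{iC}).
\]
By Lemma~\ref{ogd}, the first term is at most $\Gamma\ell_k\omega_k$. The second is empty if $d\ge T$, and otherwise is at most $2\Gamma T\tau\eta_k=2\Gamma\ell_k\omega_k$. The third has at most $\tau\le\omega_k$ summands, so it is at most $\Gamma\ell_k\omega_k$. The right side of \eqref{conv} is therefore at most
\[
4\sum_\alpha M_{\alpha,T}\sum_{k\in\alpha}\ell_k\omega_k=\frac12\sum_\alpha H_\alpha M_{\alpha,T}.
\]
On the left side, $1-e^{-x}\le x$ gives $M_{\alpha,t}h_{\alpha,t}\ge H_\alpha(M_{\alpha,t}-M_{\alpha,t-1})$, which telescopes. Put $H=\sum_\alpha H_\alpha\le16W$ and $Q=\sum_{\alpha,t}h_{\alpha,t}$. Jensen's inequality with weights $H_\alpha/H$ now gives
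\begin{equation}\label{master}
R(T)+\frac H2e^{Q/H}\le R(T)+\frac12\sum_\alpha H_\alpha M_{\alpha,T}\le H.
\end{equation}
Hence $R(T)\le H/2$. Since $e^x\ge2x$, also $R(T)+Q\le H$. By Assumption~\ref{a1}, $R(T)\ge-T\sum_i\operatorname{length}(P_i)\ge-\sqrt TH/8$, so \eqref{master} gives $Q\le H\ln(2+\sqrt T/4)$.

Finally, $|z_{k,t}-z_{k,t-d_k}|\le\tau(d_k)\eta_k$ for $t\le T$. Lemma~\ref{decomp} and the Lipschitz property of $v_C$ yield
\[
V(T)\le Q+\sum_kT\tau(d_k)\eta_k=Q+W,
\]
and the three bounds follow. Under Assumption~\ref{a3}, $W\le2N\sqrt T+2\Delta\Phi_T\le4\Delta\Phi_T$. On a tree there are fewer than $3N$ variables, each with $\ell_k\le2$ and $\omega_k=\sqrt T$. \qed

\begin{theorem}\label{lower}
For every connected graph $\G$ with $N\ge2$ and every $T\ge1$, there are network data satisfying Assumptions~\ref{a2} and~\ref{a3} with the following property. For every distributed algorithm, some sequence of linear costs satisfying Assumption~\ref{a1} gives
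\[
\mathbb E[R(T)+V(T)]\ge\frac{\Phi_T(\G)}{1300\,\Delta^2\log_2N}.
\]
\end{theorem}

\pf Each bus lies in at most $\Delta$ blocks. Colouring the blocks greedily in the order of Section~\ref{prelim}, we use at most $\Delta$ colours and give different colours to blocks that share a bus. Hence there is a family $\mathcal C$ of vertex-disjoint blocks with $\sum_{C\in\mathcal C}\Phi_C\ge\Phi_T/\Delta$.

Fix $\varepsilon\in(0,1)$. For each $C\in\mathcal C$, take sets $A_C,A'_C$ attaining $S_C$. If their distance is at least $3$, Lemma~\ref{couple}(a) supplies line data on $C$ and vectors $a_C,a'_C,u_C$. Otherwise $S_C\le\sqrt2\,|C|\,\omega(0)$. In that case, take the line data and $u_C$ from Lemma~\ref{couple}(b), replace both sets by $C$, and put $a_C=a'_C=\operatorname{sign}(u_C)$. In both cases, by Lemma~\ref{sep},
\[
\ip{a_C}{u_C}\,\omega\big(d(A_C,A'_C)\big)\ge\frac{S_C}{10\Delta}\ge\frac{\Phi_C}{210\,\Delta\log_2N}.
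\]
Give all remaining lines susceptance $1$ and rating $\varepsilon$, and let $P=[-1,1]^N$. Then $0\in K\cap P$.

We apply Lemma~\ref{adv} with $\pi=q^\circ=0$ and with the blocks in $\mathcal C$ as the sets $U_j$. Condition (i) holds by Lemma~\ref{decomp}, since each $K_C$ is symmetric and contains $0$. For (ii), write $q\in K$ as $\sum_Cq^C$ with $q^C\in K_C$. At a bus $i$ of a block $C\in\mathcal C$ we have $|q_i-q_i^C|\le\Delta\varepsilon$. Therefore
\[
\sum_{C\in\mathcal C}|\ip{a_C-a'_C}q|\le N(1+2\Delta)\varepsilon.
\]
Lemma~\ref{adv} gives the lower bound $\Phi_T/(1260\Delta^2\log_2N)-N(1+2\Delta)\varepsilon T$. A sufficiently small $\varepsilon$ completes the proof. \qed

\begin{corollary}\label{minimax}
For every connected $\G$ with $N\ge2$ and every $T\ge1$,
\[
\frac{\Phi_T(\G)}{1300\,\Delta^2\log_2N}\le\mathcal M_T(\G)\le68\,\Delta\,\Phi_T(\G).
\]
If $\G$ is a tree, then $N\sqrt T/(6\Delta)\le\mathcal M_T(\G)\le102N\sqrt T$, and this lower bound holds for centralized algorithms too.
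\end{corollary}

\pf Only the lower bound for trees remains to be shown. Take $u$ from Lemma~\ref{couple}(b) with $C=\G$. Apply Lemma~\ref{adv} with $J=1$, $A_1=A_1'=\mathcal V$, $a_1=a_1'=\operatorname{sign}(u)$, $\pi=q^\circ=0$ and $\varepsilon=0$. At distance zero, the proof of that lemma uses only that $p_t$ is chosen before $f_t$ is seen. \qed

\begin{remark}
For bounded degree, Theorem~\ref{lower} forces at least one of the two metrics to be $\Omega(\Phi_T/\log N)$, while Theorem~\ref{upper} makes both $O(\Phi_T\log T)$. The lower bounds also apply to the strictly convex quadratic costs of \cite{ck}, since adding a known term $\delta p_i^2$ to every cost changes the regret by at most $\delta NT$.
\end{remark}

\section{Ring and Mesh Examples}\label{examples}
The line parameters in Theorem~\ref{lower} may be very uneven. We now show that the same effect occurs with identical lines. Here fixed price differences keep some of the lines saturated, and these take the place of the lines with small ratings.

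\begin{theorem}\label{ident}
Let $n$ be a positive multiple of $4$. Let $\G$ be the $n\times n$ square mesh, with $N=n^2$, or the ring with $N=4n-4$. Let $B_e=1$, $F_e=1/4$ and $P_i=[-1,1]$ throughout. For every $T$ and every distributed algorithm, some linear costs satisfying Assumption~\ref{a1} give
\[
\mathbb E[R(T)+V(T)]\ge\frac N{1700}\sqrt{T\min\{n,T\}}.
\]
Algorithm~\ref{alg} matches this bound up to an absolute constant.
\end{theorem}

\pf Label the buses of the mesh by $i=(i_1,i_2)\in[n]^2$, and regard the ring as its boundary cycle. Put $\chi_i=(-1)^{i_1+\lceil i_2/2\rceil}$. Call a line \emph{free} if $\chi$ agrees at its ends, and \emph{pinned} otherwise. The free lines are the vertical lines whose lower end has odd height $i_2$. They form a matching. Orient them downwards, and orient the pinned lines from $\chi=-1$ to $\chi=1$.

The angles $-\chi/8$ produce a flow $y^\circ$ equal to $1/4$ on pinned lines and $0$ on free lines. Let $q^\circ=\nabla^\top y^\circ$. The angles $\lfloor i_2/2\rfloor/4$ produce flow $1/4$ on free lines and $0$ on pinned lines. Let $u$ be the corresponding injection, and let $\pi=\chi/2$. Then $q^\circ\pm u\in K\cap P$ and $\ip\pi u=0$, which is condition (i) of Lemma~\ref{adv}. For $q=\nabla^\top y\in K$, with $y$ its DC flow,
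\[
Z:=\ip\pi{q-q^\circ}=\sum_{e\text{ pinned}}\big(\tfrac14-y_e\big)=\sum_{e\text{ pinned}}|y_e-y_e^\circ|.
\]

Let $\kappa=n/4$ for the mesh and $\kappa=1$ for the ring, so that $\kappa n\ge N/4$. The boundaries of the squares $[k,n+1-k]^2$, for $k\in[\kappa]$, are disjoint cycles. Let $E_A$ and $E_{A'}$ be the free lines on their left and right sides, and let $A$ and $A'$ be the sets of tails of these lines. The voltage law on the cycles gives
\[
\Big|\sum_{e\in E_A}(y_e-y_e^\circ)-\sum_{e\in E_{A'}}(y_e-y^\circ_e)\Big|\le Z.
\]
All other lines at these tails are pinned, and a pinned line meets at most two tails. Hence $|\ip{\mathbf 1_A-\mathbf 1_{A'}}{q-q^\circ}|\le3Z$. Condition (ii) thus holds with $J=1$, $a=\mathbf 1_A/3$, $a'=\mathbf 1_{A'}/3$ and $\varepsilon=0$.

Each left side has at least $n/4$ free lines, so $\ip au=|A|/12\ge N/192$. Also $d(A,A')\ge n/2$. Lemma~\ref{adv} gives the bound $N\omega(n/2)/1152\ge N\omega(n)/1700$. For the upper bound, use Theorem~\ref{upper} with $\Delta\le4$ and $\Phi_T\le N\omega(2n)$. \qed

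The separation persists when the costs do not vary. For a fixed cost $f$, define the \emph{error} of $p\in P$ as $f(p)-\min_{K\cap P}f+v(p)$.

\begin{corollary}\label{offline}
Suppose that each bus initially knows its own cost and the network data. On the networks of Theorem~\ref{ident}, every solver that uses fewer than $n/2$ rounds of neighbour communication has expected error at least $N/576$ for one of two fixed linear costs. On every tree, under Assumptions~\ref{a1}--\ref{a3}, $T$ rounds suffice for error $102N/\sqrt T$.
\end{corollary}

\pf Take $f(p)=\frac13\ip{\pi+\xi a}p$ with a uniform random sign $\xi$. The output on $A'$ is independent of $\xi$. Inequality \eqref{oneround} in the Appendix therefore gives $\mathbb E[f(p)-f(q^\circ)+v(p)]\ge0$, whereas $f(q^\circ)-f(q^\circ-\xi u)=\ip au/3\ge N/576$. On a tree, output the average dispatch of Algorithm~\ref{alg}, and use convexity and Theorem~\ref{upper}. \qed

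\section{Conclusion}\label{concl}
For every topology of bounded degree and every horizon, the minimax regret plus violation of distributed DC-OPF with line limits is $\Phi_T(\G)$, up to a logarithmic factor. Coordination beyond a block is not needed to attain this rate. Within a block, no distributed method improves by more than that factor, in the worst case, on reporting to one centre. Splitting a grid into small blocks, which is known to localize line failures \cite{guo}, therefore also makes distributed learning scale.

The characterization is a worst case over the network data on a given topology, and a particular grid may be easier. Finding the rate for prescribed data, closing the logarithmic gap, and treating uniformly strongly convex costs and varying loads remain open.

\section*{Appendix}
\subsection{Proof of Lemma~\ref{decomp}}
An edge vector $y$ is a DC flow if and only if the signed sum of $y_e/B_e$ around every cycle is zero. Every line and every cycle lies in exactly one block. So $y$ is a DC flow within the ratings if and only if its restriction to each block is one. Applying $\nabla^\top$ gives $K=\sum_CK_C$. For the inequality, let $q^C\in K_C$ be nearest to $(x_{iC})_{i\in C}$, and apply the triangle inequality to $\|p-\sum_Cq^C\|_1$. \qed

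\subsection{Proof of Lemma~\ref{ogd}}
Drop the index $k$, and assume $\ell>0$, since the other case is trivial. The first claim follows from $|g_t|\le\Gamma_t$. The steps $\gamma_t=\eta/\Gamma_t$ are nonincreasing, and non-expansiveness of the projection gives
\[
g_t(z_t-u)\le\frac{(z_t-u)^2-(z_{t+1}-u)^2}{2\gamma_t}+\frac{\gamma_tg_t^2}2.
\]
Summation by parts, as in \cite{zink}, bounds the total by
\[
\frac{\ell^2}{2\gamma_T}+\frac{T\eta\Gamma_T}2=\frac{\Gamma_T\ell}2\Big(\omega+\frac T\omega\Big)\le\Gamma_T\ell\omega,
\]
where we used $\omega^2\ge T$. \qed

\subsection{Proof of Lemma~\ref{adv}}
Put $\tau_j=\tau(d(A_j,A_j'))$. For each $j$, split $[T]$ into consecutive epochs of length $\tau_j$, the last possibly shorter. Draw an independent uniform sign for each $j$ and each epoch, and let $\xi_{j,t}$ be the sign of the epoch containing $t$. The costs
\[
f_t(p)=\frac13\Big\langle\pi+\sum_j\xi_{j,t}a_j,\ p\Big\rangle
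\]
satisfy Assumption~\ref{a1}. Applying (ii) at a point of $K$ nearest to $p_t$ gives
\[
\sum_j|\ip{a_j-a'_j}{p_t-q^\circ}|\le\ip\pi{p_t-q^\circ}+\varepsilon+3v(p_t).
\]
Writing $a_j=a'_j+(a_j-a'_j)$, we deduce that
\begin{equation}\label{oneround}
f_t(p_t)-f_t(q^\circ)+v(p_t)\ge\frac13\sum_j\xi_{j,t}\ip{a'_j}{p_t-q^\circ}-\frac\varepsilon3.
\end{equation}
The sign $\xi_{j,t}$ enters only the costs of buses in $A_j$, and only in rounds after $t-\tau_j$. By \eqref{causal}, it is independent of the decisions of $A'_j$ in round $t$. Hence the sum in \eqref{oneround} has mean zero.

Let $\Xi_j=\sum_t\xi_{j,t}$, and choose $\sigma_j=\pm1$ with $\sigma_j\Xi_j=|\Xi_j|$. By (i), the point $u^*=q^\circ-\sum_j\sigma_ju_j$ is feasible. As the sets $U_j$ are disjoint,
\[
\sum_t\big(f_t(q^\circ)-f_t(u^*)\big)=\frac13\sum_j|\Xi_j|\ip{a_j}{u_j}.
\]
We may assume $\ip{a_j}{u_j}\ge0$, since replacing $u_j$ by $-u_j$ preserves the hypotheses. Khintchine's inequality \cite{sz} states that $\mathbb E|\sum_lb_l\xi_l|\ge\|b\|_2/\sqrt2$ for independent uniform signs. It gives
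\[
\mathbb E|\Xi_j|\ge\tau_j\sqrt{\lfloor T/\tau_j\rfloor/2}\ge\tfrac12\sqrt{T\tau_j}.
\]
Together with the sum of \eqref{oneround} over $t$, this proves the bound on average over the signs, and hence for some choice of them. \qed

\subsection{Proof of Lemma~\ref{phasor}}
Consider the polynomial map $\Theta(\varphi,\nu)=(\nu_e(\nabla\varphi)_e)_{e\in E}$ on the complex vector space of pairs with $\nabla^\top\nu=0$. Its image lies in the hyperplane $\mathcal S=\{w\in\mathbb C^E:\sum_ew_e=0\}$. The image does not depend on the orientation of the edges.

Fix an edge $e_0=\{s,s'\}$. As $C$ is biconnected, its vertices can be numbered so that $s$ is highest, $s'$ is lowest, and every other vertex has both a higher and a lower neighbour \cite{lec}. Orient all edges from higher to lower. The set
\[
\Omega=\{\varphi\in\R^C:\ \varphi_s=1,\ \varphi_{s'}=0,\ (\nabla\varphi)_e>0\ \forall e\}
\]
is nonempty and relatively open. It is contained in $[0,1]^C$, since every vertex lies on a directed path from $s$ to $s'$.

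Given any numbers $b_e>0$ for $e\ne e_0$, we follow \cite{ak} and maximize $\sum_{e\ne e_0}b_e\ln(\nabla\varphi)_e$ over $\Omega$. The objective tends to $-\infty$ at the boundary, so a maximizer exists. Stationarity says that the flow $\nu_e=b_e/(\nabla\varphi)_e$, $e\ne e_0$, is conserved at every vertex other than $s$ and $s'$. A suitable value of $\nu_{e_0}$ then gives $\nabla^\top\nu=0$.

The coordinates $e\ne e_0$ parametrize $\mathcal S$, and we have shown that the image of $\Theta$ contains their positive real orthant. No nonzero polynomial vanishes on that orthant, so the image is Zariski dense in $\mathcal S$. By Chevalley's theorem \cite[Thm.~3.16]{harris}, the image of a complex polynomial map is a finite union of locally Zariski closed sets. Being Zariski dense, it therefore contains $\{w\in\mathcal S:g(w)\ne0\}$ for some nonzero polynomial $g$ on $\mathcal S$. The polynomial $g(w)\prod_ew_e$ is also nonzero on $\mathcal S$. The set where it does not vanish is dense in $\mathcal S$ in the Euclidean topology, which proves the lemma. \qed

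\subsection{Proof of Lemma~\ref{couple}}
(a) Since $d(A,A')\ge3$, the block $C$ is not a bridge, so it is biconnected.

\emph{Choice of lines.} Take a maximal matching among the lines of $C$ that meet $A$. Every bus of $A$ is matched or adjacent to a matched bus, and each matching line accounts for at most $2\Delta$ such buses. So the matching contains a set $E_A$ of $k=\lceil m/(2\Delta)\rceil$ lines. Choose $k$ lines $E_{A'}$ at $A'$ in the same way. Since $d(A,A')\ge3$, the union $E_A\cup E_{A'}$ is a matching. Orient each of its lines $e$ so that the tail $i(e)$ lies in $A$ or $A'$, respectively.

\emph{Choice of data.} Let $w_e=1/2$ on $E_A$, $w_e=-1/2$ on $E_{A'}$, and $w_e=0$ on the other lines of $C$. Apply Lemma~\ref{phasor} with a small $\delta<1/2$, and set
\[
B_e=|\nu_e|>0,\qquad F_e=|w'_e|\in(0,1].
\]
For a complex number $\zeta$ of modulus one, define the real numbers
\[
y^\zeta_e=\operatorname{Re}\big(\zeta\,|\nu_e|(\nabla\varphi)_e\big),\qquad
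\beta^\zeta_e=\operatorname{Re}\big(\bar\zeta\,\nu_e/|\nu_e|\big)\in[-1,1].
\]
The vector $y^\zeta$ is the DC flow of the real angles $\operatorname{Re}(\zeta\varphi)$, and $|y_e^\zeta|\le F_e$. Moreover, \emph{every} real DC flow $y_e=B_e(\nabla\theta)_e$ satisfies
\begin{equation}\label{kvl}
\sum_e\beta_e^\zeta y_e=\operatorname{Re}\Big(\bar\zeta\sum_e\nu_e(\nabla\theta)_e\Big)=0,
\end{equation}
because $\nabla^\top\nu=0$.

\emph{Choice of phase.} For $\zeta$ uniform on the unit circle and $X,Y\in\mathbb C$, the mean of $\operatorname{Re}(\zeta X)\operatorname{Re}(\bar\zeta Y)$ is $\frac12\operatorname{Re}(XY)$. So $\beta_e^\zeta y_e^\zeta$ has mean $\frac12\operatorname{Re}w'_e$, and we can fix $\zeta$ with
\begin{equation}\label{phase}
\sum_{e\in E_A}\beta_e^\zeta y_e^\zeta\ge k\Big(\frac14-\frac\delta2\Big).
\end{equation}
Put $u=\nabla^\top y^\zeta\in K_C$. Put $a_{i(e)}=\beta_e^\zeta$ for $e\in E_A$ and $a'_{i(e)}=-\beta_e^\zeta$ for $e\in E_{A'}$, with all other entries zero.

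\emph{Verification.} Lines outside the matching have rating below $\delta$. So any $q\in K_C$, with DC flow $y$, satisfies $|q_{i(e)}-y_e|\le\Delta\delta$ for every matching line $e$. By \eqref{kvl} and \eqref{phase},
\[
|\ip{a-a'}q|\le(2k\Delta+|\mathcal E|)\delta,\qquad
\ip au\ge k\Big(\frac14-\frac\delta2-\Delta\delta\Big),\qquad
\|u\|_\infty\le\frac12+\Delta\delta.
\]
For small $\delta$, the first bound is at most $\varepsilon$, the second is at least $k/5\ge m/(10\Delta)$, and the third is at most $1$.

(b) Properly colour a spanning tree of $C$ with two colours. Set $\theta_i=1/\Delta$ on one colour and $\theta_i=0$ on the other. At each bus, the nonzero outflows have the same sign and magnitude $1/\Delta$, and there is at least one. The resulting injection satisfies $1/\Delta\le|u_i|\le1$ for all $i\in C$. \qed

\subsection{Proof of Lemma~\ref{sep}}
Write $n=|C|\ge2$, $L=\log_2n$, $S=S_C$ and $\mathcal B(i,r)=\{j\in C:d(i,j)\le r\}$. Let $\rho\ge0$ be the least radius for which some $o\in C$ has $|\mathcal B(o,\rho)|\ge n/4$. We bound $\sum_{i\in C}\omega(d(i,o))$ for this $o$.

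List the distances from $o$ that exceed $2\rho$ as $d_1\ge d_2\ge\cdots$, with multiplicity. The $k$ farthest buses are at distance at least $d_k-\rho\ge d_k/2$ from $\mathcal B(o,\rho)$, and both sets have at least $k/4$ elements. Hence $\omega(d_k)\le4\sqrt2\,S/k$. These buses contribute at most $4\sqrt2\,S(1+\ln n)$.

The other buses contribute at most $n\omega(2\rho)$. If $\rho=0$, this is at most $S$, as the choice $A=A'=C$ shows. If $\rho>0$, put $h=\rho/L$ and use the ball-growing argument of \cite{awer}. Start with $U=C$. Pick $i\in U$ and the least integer $k\ge0$ such that
\[
|\mathcal B(i,(k+1)h)\cap U|\le2\,|\mathcal B(i,kh)\cap U|.
\]
Call $\mathcal B(i,kh)\cap U$ a \emph{core}, remove $\mathcal B(i,(k+1)h)$ from $U$, and repeat until $U$ is empty.

If $k\ge1$, minimality shows that the core has more than $2^k$ elements. Thus $k<L$ in all cases, so $kh<\rho$, and every core has fewer than $n/4$ elements. The cores contain at least $n/2$ buses in total, and distinct cores are more than $h$ apart. Assign the cores one at a time to the currently smaller of two groups. The final sizes differ by less than $n/4$, so both are at least $n/8$. Hence $S\ge n\omega(h)/8$, and $n\omega(2\rho)\le8\sqrt{2L}\,S$.

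Altogether $\Phi_C\le\big(4\sqrt2(1+\ln n)+8\sqrt{2L}\big)S\le21LS$. \qed

\end{document}
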